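# The Cost of Finite-Dimensional Sampling Rules in Approximate Relational Hoare Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous approximate relational Hoare logic (apRHL) comes with a general recipe for making proof rules for random samplings. We ask whether a fixed stock of such rules can verify every differentially private mechanism up to a constant factor, if the mechanism may first be rewritten using arbitrary measurable operations. We answer this for pure privacy with $\varepsilon\le1$, connected adjacency relations, and rules that equate the two samples and charge a norm of a $k$-dimensional parameter. For mechanisms with $d\ge k\ge2$ outputs, and programs that give up with an input-independent probability $\eta\in[0,1/2]$, the worst-case loss in $\varepsilon$ is a factor
$$\Theta\big(\min\{\ell,\ 1+\log \ell+\log_k(1/\eta)\}\big),\qquad \ell=\log_k d .$$
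The lower bound is attained by the exponential mechanism and by the above threshold algorithm, both acting on a vector of query answers.

## 1 Introduction

The logic apRHL [1] proves differential privacy by running a program on two adjacent inputs and charging for each random sampling. Sato [13] extended it to continuous distributions. He also gave a generic method for producing sampling rules, which yields the rules [Lap], [Exp], [Gauss] and [Cauchy]. To verify the above threshold algorithm, he imported three further rules from apRHL+ [2]: [Forall-Eq], [LapGen] and [LapNull].

How much do these rules add to one another? A rule may be indispensable for one program text and superfluous for the mechanism that the text denotes. For instance, the exponential mechanism on $d$ candidates can be rewritten as a binary search and verified with [Lap], at a loss of a factor $O(\log d)$. We ask how small the loss can be made, over all rewritings, all derivations, and all sampling rules of a given dimension.

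The closest earlier question is due to Steinke [14], who asked whether noisy low-sensitivity queries can match the accuracy of the exponential mechanism. Leeman and Manurangsi [7] came within a factor $(\log\log d)^{O(1)}$ with Gaussian noise. For Laplace noise they record the factor $\log d$ of Steinke's binary tree. They leave open both its improvement and the case of infinite ranges.

In that model each query is charged its worst-case sensitivity. A derivation in apRHL can do better, because the rule [case] lets different pairs of inputs pay for different samplings. For example, adding Laplace noise of scale $1/\varepsilon$ to all $m$ cells of an integer histogram costs $\varepsilon$ rather than $m\varepsilon$. A lower bound for the logic must therefore exhibit a *single* adjacent pair that pays for many phases of a *single* run.

### 1.1 Contributions

For pure privacy with $\varepsilon\le 1$, and under the conventions of Section 1.2, we prove the following.

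- We determine the worst-case loss for rules of dimension $k$, up to absolute constants and simultaneously in $k$, $d$ and $\eta$ (Theorem 2.3). For fixed $k$ it is $\Theta(\log d)$ when $\eta=0$, and $\Theta(\log\log d)$ for fixed $\eta\in(0,1/2]$. The loss is bounded exactly when $k\ge d^{\Omega(1)}$.
- Every private mechanism $\mathbb R^m\to\mathcal G(\mathbb R^n)$ with $1$-norm adjacency can be verified from [Lap] at a loss of $O(\log(m/\eta))$, after rewriting it as a program that gives up with probability $\eta\in(0,1/2]$ (Theorem 2.4).

In particular, sampling rules of bounded dimension cannot replace the three imported rules. Our lower bounds concern programs that receive the vector of query answers, with sup-norm adjacency. We do not prove them for $1$-norm adjacency, and we make no claim about running time.

### 1.2 Preliminaries

All spaces are standard Borel, and $\mathcal G$ is the sub-Giry monad. Logarithms without a base are natural.

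**Differential privacy.** An input space $X$ carries a symmetric adjacency relation whose graph is connected. A *mechanism* is a probability kernel $K\colon X\to\mathcal GY$. A (sub)probability kernel $K$ is *$\varepsilon$-private* if $K(x)\le e^\varepsilon K(x')$ for adjacent $x,x'$. By connectedness, all $K(x)$ then have the same null sets. A real function is *$b$-sensitive* if it changes by at most $b$ when $x$ is replaced by an adjacent input and its other arguments are fixed.

**Two mechanisms.** Let $X=\mathbb R^d$, where $x,x'$ are adjacent if $\|x-x'\|_\infty\le1$. This describes the answers to $d$ queries of sensitivity $1$. Write $\mathtt{Lap}_\sigma(a)$ for the Laplace distribution with centre $a$ and scale $\sigma$.

- The exponential mechanism $\mathtt{EM}_d$ returns $y$ with probability proportional to $e^{\varepsilon x_y/2}$.
- The algorithm $\mathtt{AboveT}_d$ draws $T$ from $\mathtt{Lap}_{2/\varepsilon}(0)$ and each $S_y$ from $\mathtt{Lap}_{4/\varepsilon}(x_y)$. It returns the first $y$ with $T\le S_y$, or $d+1$ if there is none.

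Both are $\varepsilon$-private [3, 11].

**The logic.** We use the language pWHILE of [13]. Any measurable function may serve as an operation, and any probability kernel as a probabilistic operation. Assertions are arbitrary relations. The *structural rules* are [assn], [skip], [seq], [cond], [while], [case], [weak], [op], [comp] and [frame] of [13]. We consider only grades $(e^B,0)$, so [Gauss] plays no role, and we abbreviate $\sim_{(e^B,0)}$ to $\sim_B$.

## 2 A Dimension for Sampling Rules

### 2.1 Sampling Rules

A *price* for a probabilistic operation $\mathtt{op}$ is a measurable pseudometric $\Delta$ on its arguments, with $\infty$ allowed, such that $\mathtt{op}(a)\le e^{\Delta(a,a')}\mathtt{op}(a')$. It yields the following instance of the rule [rand]:
$$\frac{\Psi\Rightarrow \Delta(e_1\langle1\rangle,e_2\langle2\rangle)\le b}{z_1\xleftarrow{\$}\mathtt{op}(e_1)\ \sim_b\ z_2\xleftarrow{\$}\mathtt{op}(e_2)\colon\ \Psi\Rightarrow z_1\langle1\rangle=z_2\langle2\rangle}$$

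**Definition 2.1.** This rule has *dimension at most $k$* if there are a map $p$, a map $\theta$ into $\mathbb R^k$, and a norm on $\mathbb R^k$ such that
$$\Delta(a,a')=\begin{cases}\|\theta(a)-\theta(a')\|&\text{if }p(a)=p(a'),\\ \infty&\text{otherwise.}\end{cases}$$

Here $p(a)$ is the part of the argument that must agree in the two runs. The definition covers the following cases.

- *Free sampling* from any kernel, with equal arguments in the two runs, has dimension $0$.
- [Lap] has price $|a-a'|/\sigma$ and dimension $1$.
- Let $\mathtt{Exp}_k(\theta)$ return $i\le k$ with probability proportional to $e^{\theta_i}$. It has price $2\|\theta-\theta'\|_\infty$. Likewise, each instance of [Exp] with at most $k$ outputs follows from a rule of dimension at most $k$.
- Additive noise on $\mathbb R^k$ with density $e^{-V}$, for convex Lipschitz $V$, has price $\sup_z|V(z-a)-V(z-a')|$, which is a norm of $a-a'$. This includes the norm-based mechanisms of [4].
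- $\mathtt{AboveT}_k$, taken as a primitive, has price $\varepsilon\|x-x'\|_\infty$.

The rule [Cauchy] with scale $\sigma$ has price $2\operatorname{arsinh}(|a-a'|/2\sigma)$. This is not a norm, so we add it separately. For $k\ge2$, let $\mathsf L_k$ consist of the structural rules, [Cauchy], and *all* sampling rules of dimension at most $k$.

### 2.2 The Cost of a Mechanism

**Definition 2.2.** Let $c$ be a program with input variable $x$ and output variable $o$, whose other variables start at fixed values. It is an *$\eta$-implementation* of $K$ if its output distribution is exactly $(1-\eta)K(x)+\eta\delta_\bot$ for every $x$. We write $\operatorname{cost}_{k,\eta}(K)$ for the infimum of those $B$ for which some $\eta$-implementation has a derivation in $\mathsf L_k$ of
$$c\sim_B c\colon\ \mathrm{Pre}\Rightarrow o\langle1\rangle=o\langle2\rangle .\tag{1}$$
Here $\mathrm{Pre}$ says that the inputs are adjacent and all other variables agree.

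For any $\eta<1$, judgement (1) certifies that $K$ itself is $B$-private. Put
$$\ell=\log_kd,\qquad \Lambda=\min\{\ell,\ 1+\log\ell+\log_k(1/\eta)\},$$
with $\Lambda=\ell$ when $\eta=0$.

**Theorem 2.3.** *There are absolute constants $C_1,C_2>0$ such that the following hold for all integers $2\le k\le d$, all $0<\varepsilon\le1$ and all $0\le\eta\le1/2$.*

(i) *Every $\varepsilon$-private mechanism $K$ with at most $d+1$ outputs has $\operatorname{cost}_{k,\eta}(K)\le C_1\varepsilon\Lambda$. Free sampling, [Lap] and the rule for $\mathtt{Exp}_k$ suffice.*

(ii) *Both $K=\mathtt{EM}_d$ and $K=\mathtt{AboveT}_d$ have $\operatorname{cost}_{k,\eta}(K)\ge C_2\varepsilon\Lambda$.*

**Theorem 2.4.** *Let $0<\varepsilon\le1$ and $0<\eta\le1/2$. Let $K\colon\mathbb R^m\to\mathcal GY$ be a mechanism that is $\varepsilon$-private for the adjacency $\|x-x'\|_1\le1$. Then $\operatorname{cost}_{2,\eta}(K)=O(\varepsilon\log(m/\eta))$. Free sampling and [Lap] suffice.*

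Since $1+\log\ell\le\Lambda\le\ell$, the loss in Theorem 2.3 is bounded if and only if $\log_kd$ is bounded. In contrast, the imported rules verify $\mathtt{AboveT}_d$ with no loss for every $d$ [2, 13].

### 2.3 Prices and Traces

The lower bounds use only two facts about $\mathsf L_k$. Both are proved in Appendix A.1.

**Lemma 2.5.** *Let $\Delta$ be the price of a rule of $\mathsf L_k$, restricted to a finite family of arguments on which it is finite.*

(a) *For $R\ge2$, every ball of radius $r$ splits into $\exp(O(k\log R+r))$ sets of diameter at most $r/R$.*

(b) *Suppose the family is indexed by the vertices of a regular graph with normalised spectral gap $\gamma$. Then the mean of $\Delta$ over all pairs is at most $O(\gamma^{-1}\log k)$ times its mean over edges.*

A run is determined by its input and its *trace*, the sequence of sampled values. Let $P_x$ be the distribution of the trace on input $x$, and $E_x$ the corresponding expectation.

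**Lemma 2.6.** *Suppose (1) is derivable in $\mathsf L_k$, and let $V$ be a finite connected set of inputs. The measures $P_x$, $x\in V$, have the same null sets. There is an $N$ such that, after discarding a null set of traces:*

(a) *On each trace, all inputs in $V$ call the same sequence of at most $N$ probabilistic operations and return the same output.*

(b) *Let $\Delta_n(x,x')$ be the price between the arguments of the $n$-th call, or $0$ if there is no such call. It is finite and is determined by the first $n-1$ samples. Put $\rho_n=\Delta_1+\dots+\Delta_n$ and $\rho=\rho_N$. Then $\rho(x,x')\le B$ for adjacent $x,x'$.*

(c) *Every measurable $\varphi\ge0$ that depends only on the first $n$ samples satisfies $E_x[\varphi]\le E_{x'}[e^{\rho_n(x,x')}\varphi]$.*

## 3 Implementations of Private Mechanisms

### 3.1 Coins and Trees

Our programs have no loops, once fixed repetitions are written out. They mention $x$ only in the arguments of samplings. Thus $\mathrm{Pre}$ is preserved by each assignment, and by each sampling rule combined with [frame]. The costs add by [seq]. We use two kinds of charged step.

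**Choices.** A $k$-way choice with $b$-sensitive log-weights costs $2b$, by the rule for $\mathtt{Exp}_k$.

**Coins.** A coin whose bias $q\in(0,1)$ has $b$-sensitive log-odds costs $b$, by [Lap]. Indeed, let $a$ be the $q$-quantile of $\mathtt{Lap}_1(0)$. A sample of $\mathtt{Lap}_1(a)$ is positive with probability $q$. The derivative of $a$ with respect to $\log\frac q{1-q}$ is $\max\{q,1-q\}\le1$. In particular, two-way choices need only [Lap].

Replacing $d$ by $d+1$ changes $\Lambda$ by at most a factor $2$. So in Theorem 2.3(i) we may assume that there are at most $d$ outputs, all of positive probability. Split one output into equally likely copies so that there are $k^{\lceil\ell\rceil}$ outputs, and sample the base-$k$ digits of the output in turn. This implements $K$ exactly at cost $2\varepsilon\lceil\ell\rceil$. A free coin turns it into an $\eta$-implementation.

It remains to prove the second bound in $\Lambda$, for $\eta>0$, and Theorem 2.4.

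### 3.2 The Algorithm

Put $R=\max\{k,18/\eta\}$. We first choose a distribution $Q$ on $Y$ and a number $D$.

- For Theorem 2.3(i), let $Q$ be uniform and $D=d$.
- For Theorem 2.4, let $k=2$. Draw each $\hat x_i$ from $\mathtt{Lap}_{m/\varepsilon}(x_i)$, at total cost $\varepsilon$. Let $Q=K(\hat x)$ and $D=\exp(1+Rm^2)$.

Fix a refining sequence of finite partitions that generates the $\sigma$-algebra of $Y$. We always take a density to be the upper limit of the ratios of measures of the cells containing $y$. By martingale convergence this is a version of the density. It is jointly measurable, and it inherits inequalities between measures at every point.

Let $g(x,\cdot)=dK(x)/dQ$, reading $0/0$ as $1$. Then $\log g$ is finite and $\varepsilon$-sensitive. Moreover, $g(x,\cdot)\le D$ except with probability $1/R$. In the second case this follows from $E\|\hat x-x\|_1=m^2/\varepsilon$ and $g\le \exp(\varepsilon\lceil\|\hat x-x\|_1\rceil)$.

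Put $r_j=2^j\lceil3\log R\rceil$, and let $J\ge0$ be least with $r_J\ge\log D$. Write $\operatorname{clip}$ for truncation to $[-1,1]$.

**Algorithm 1.**

1. Draw the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process, and independent $Y_1,Y_2,\ldots$ from $Q$. Abbreviate $w_i=(g(x,Y_i)/T_i)^2$ and $w(A)=\sum_{i\in A}w_i$.
2. Start with the set of all indices and repeat $\lceil 3r_0/\log k\rceil$ times: give every index a fresh uniform label in $\{1,\dots,k\}$, choose a label class of the current set with probability proportional to its weight, and keep that class. Call the result $A_0$.
3. For $j=0,\dots,J$, do the following.
   - Repeat $16r_j$ times: give every index a fresh uniform bit, splitting $A_j$ into $A^0$ and $A^1$, and toss a coin with log-odds $3\operatorname{clip}\big(r_j^{-1}\log(w(A^1)/w(A^0))\big)$.
   - Let $A_{j+1}$ consist of the indices in $A_j$ whose bits agree with at least $3/4$ of these coins.
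4. Let $i^*=\min A_{J+1}$. Toss a coin with bias $w_{i^*}/w(A_0)$.
5. Toss a coin with bias $(1-\eta)/(1-f(x,Y_{i^*}))$, where $f$ is defined below. Return $Y_{i^*}$ if the last two coins both show $1$, and $\bot$ otherwise.

Step 1 is the Poisson private representation of Liu, Chen, Özgür and Li [10], which builds on [8]. The idea that random thinning creates a gap, and that a gap makes searching cheap, appears in [7]. Step 3 doubles the gap at constant cost, and steps 4 and 5 restore the exact distribution.

Step 1 and all labels and bits are free samplings. Almost surely the total weight is finite and all the sets above are infinite. The exceptional event does not depend on $x$, and on it we use constant arguments.

Each $\log w(A)$ is $2\varepsilon$-sensitive. Hence each choice in step 2 costs $4\varepsilon$, each value of $j$ costs $16r_j\cdot12\varepsilon/r_j=192\varepsilon$, and step 4 costs $4\varepsilon$. The total cost before step 5 is
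$$B_0=O\big(\varepsilon(\log_kR+J)\big).$$

### 3.3 Correctness

Consider an equivalent experiment. After step 1, a hidden index $I$ is drawn with probability proportional to $w_I$. Step 2 reveals the labels of $I$, step 3 is unchanged, and step 4 reveals whether $I=i^*$. Given everything visible before step 4, the distribution of $I$ is proportional to $w$ on $A_0$, and the same holds for the current set during step 2. So the visible variables are distributed as in Algorithm 1. Define
$$F(x)(U)=\Pr[Y_I\in U,\ I\ne i^*].$$

**Lemma 3.1.** *The distribution of $Y_I$ is $K(x)$. The kernel $F$ is $B_0$-private, and $F(x)\le(\eta/2)K(x)$.*

*Proof.* We can sample $F$ by replacing step 4 with a draw of $I$ from $A_0$. That draw is also $4\varepsilon$-private, so $F$ is $B_0$-private.

Fix $x$ and $Q$, and put $S_i=T_i/g(x,Y_i)$. By the mapping theorem [6], the $S_i$ form a unit-rate Poisson process with independent marks $Y_i$ of distribution $K(x)$. Since $w_i=S_i^{-2}$, the chosen point depends only on the $S_i$. Thus $Y_I$ has distribution $K(x)$. It is independent of the unmarked process, of $S_I$, and of the other marks.

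Put $W=\sum_iS_i^{-2}$ and consider the event
$$G:\qquad S_I\le R,\qquad W\le R^2,\qquad \#\{i\ne I\mid T_i\le DR\}\le DR^2 .$$
It is independent of $Y_I$. By the Mecke formula [6] and $1/W\le(\min_i S_i)^2$,
$$\Pr[S_I>R]\le E[1/W]\int_R^\infty s^{-2}\,ds\le 2/R .$$
Also,
$$\Pr[W>R^2]\le\Pr[\min_iS_i<1/R]+R^{-2}\int_{1/R}^\infty s^{-2}ds\le2/R.$$
The third condition fails with probability at most $1/R$, by Markov's inequality. So $G$ fails with probability at most $5/R$.

Now assume $g(x,\cdot)\le D$, and condition on an outcome of step 1 and of $I$ in $G$. Then $W\le R^4w_I$. We follow the invariant
$$I\in A_j,\qquad w(A_j\setminus\{I\})\le e^{-r_j}w_I .$$
An index other than $I$ survives step 2 with probability at most $e^{-3r_0}$. So the invariant fails for $j=0$ with probability at most $R^4e^{-2r_0}\le R^{-2}$.

Suppose it holds for $j$. Then the clipped value is $\pm1$ according to the bit of $I$. Each coin equals that bit with probability $1/(1+e^{-3})>0.95$, independently of the bits of all other indices. By Hoeffding's inequality, $I$ is dropped with probability at most $e^{-r_j}$, and each other index survives with probability at most $e^{-2r_j}$. By Markov's inequality, the invariant fails for $j+1$ with probability at most $2e^{-r_j}$.

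Finally, $T_I\le DR$, so at most $DR^2$ indices precede $I$. Given the invariant for $J$, one of them survives the last round with probability at most $DR^2e^{-2r_J}\le1/R$. Altogether, the conditional probability of $I\ne i^*$ is at most $3/R$.

The event $G$ and the event $g(x,\cdot)\le D$ are each independent of $Y_I$. Hence $F(x)\le(9/R)K(x)\le(\eta/2)K(x)$. ∎

*Proof of Theorems 2.3(i) and 2.4.* Let $f(x,\cdot)=dF(x)/dK(x)$, reading $0/0$ as $0$. By Lemma 3.1, $0\le f\le\eta/2$, and $f(x,y)\le e^{B_0+\varepsilon}f(x',y)$ for adjacent inputs.

The subdistribution of $Y_{i^*}$ on success in step 4 is $K(x)-F(x)=(1-f)K(x)$. After step 5 it is exactly $(1-\eta)K(x)$.

The last coin has log-odds $\log(1-\eta)-\log(\eta-f)$. The derivative of this with respect to $\log f$ is $f/(\eta-f)\le1$, and $f(\cdot,y)$ vanishes either everywhere or nowhere. So this coin costs $B_0+\varepsilon$, and the whole program costs $2B_0+\varepsilon$.

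We have $\log_kR=O(1+\log_k(1/\eta))$. In Theorem 2.3(i), $r_0\ge\log k$ gives $J\le\lceil\log_2\ell\rceil$. In Theorem 2.4, $J=O(\log(m/\eta))$. ∎

## 4 A Lower Bound: The Above Threshold Algorithm

We treat $\mathtt{AboveT}_d$ and $\mathtt{EM}_d$ together. Fix an $\eta$-implementation of either, with a derivation of (1). Put
$$s=\lceil48/\varepsilon\rceil,\qquad \beta=sB\le49B/\varepsilon .$$
We must show that $\beta=\Omega(\Lambda)$.

We call the indices $y\le d$ *items*. For a fixed $h\ge1$, a vector $v$ of nonnegative integer *depths* stands for the input $x_y=s(h/2-v_y)$. Two depth vectors are *neighbours* if $\|v-v'\|_\infty\le1$. Their inputs are then joined by $s$ adjacent steps. Applying Lemma 2.6 to a finite grid of inputs gives $\rho(v,v')\le\beta$ for neighbours.

**Lemma 4.1.** *If some item has depth $0$, then both mechanisms return an item of depth less than $h$, except with probability at most $8^{-h}+\sum_{y\colon v_y\ge h}8^{-v_y}$.*

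*Proof.* $\mathtt{EM}_d$ returns $y$ with probability at most $e^{-24v_y}$. The algorithm $\mathtt{AboveT}_d$ succeeds if $|T|<sh/4$, the noise of a chosen item of depth $0$ exceeds $-sh/4$, and the noise of each item with $v_y\ge h$ is below $sv_y/4$. These conditions fail with probabilities at most $e^{-6h}$, $e^{-3h}/2$ and $e^{-3v_y}/2$. ∎

Take $h=1$ and the neighbours $(0,1,M,\dots,M)$ and $(1,0,M,\dots,M)$, with $M$ large. The mechanism returns item $1$ with probability at least $0.7$ on the first and at most $0.3$ on the second. Thus $\beta\ge\log(7/3)$, which settles the case of bounded $\ell$.

From now on $\ell$ is large, and $o(\cdot)$ refers to $\ell\to\infty$, uniformly in $k$. Put $H=\lfloor\log_2d\rfloor\ge\ell-1$. We freeze all but $2^H$ items at depth $H$ and write $d=2^H$, keeping $\ell$ unchanged. The frozen items add at most $4^{-H}$ to the bound of Lemma 4.1.

Theorem 2.3(ii) follows from $\beta\ge\log(7/3)$ and Propositions 4.2 and 4.3 below.

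### 4.1 Small Failure Probability

**Proposition 4.2.** $\beta\ge\Omega(\min\{\ell,\log_k(1/\eta)\})-O(1)$.

*Proof.* We use expanders as obstructions to embeddings, as in [9]. Identify the items with the vertices of a $3$-regular graph whose spectral gap is at least an absolute constant [5]. A vertex $a$ stands for the depth vector $v_y=\min\{H,\operatorname{dist}(a,y)\}$, so edges give neighbours. Take $h=\lceil H/2\rceil$.

Call an output *wrong for $a$* unless it is an item at distance less than $h$ from $a$. By Lemma 4.1,
$$P_a[\text{wrong for }a]\le\eta+3\cdot2^{-H/2}.$$

Define a new distribution $P^*$ on traces. Before the $n$-th sample, choose the first vertex $a_n$ that minimises the mean of $\Delta_n(a_n,\cdot)$. Then draw the sample as the run on $a_n$ would. All prices are finite, so by induction on $n$, $P^*$ has the same null sets as each $P_a$. Its density with respect to $P_a$ is at most $e^{\bar\rho(a)}$, where $\bar\rho(a)=\sum_n\Delta_n(a_n,a)$.

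Apply Lemma 2.5(b) to each $\Delta_n$ and sum over $n$. On every trace, the mean of $\bar\rho$ is at most $C\beta\log k$, for an absolute constant $C$. So at least half of the vertices have $\bar\rho(a)\le2C\beta\log k$. The output depends only on the trace, and it is wrong for all but $3\cdot2^h\le d/4$ vertices. Therefore
$$\frac1d\sum_aP_a[\text{wrong for }a]\ge\frac14e^{-2C\beta\log k}.$$
Comparing the two bounds proves the claim. ∎

### 4.2 Constant Failure Probability

**Proposition 4.3.** $\beta=\Omega(\log\ell)$.

We shall find a trace on which about $\log\ell$ items attract charges during disjoint periods. Moving these items up and down simultaneously, at different frequencies, then forces one pair of neighbours to pay for a large share of all these periods.

Put $h_0=\lceil H/\sqrt\ell\rceil$ and $h_j=4^jh_0$. Let $L$ be largest with $h_L\le H/4$. Then
$$L=\tfrac14\log_2\ell+O(1),\qquad \log k+(\log H)^2=o(h_0).\tag{2}$$
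We may assume $\beta\le L$. Depth vectors range over $\{0,\dots,H+1\}^d$, and they are turned into inputs with the parameter $h=1$.

Let $\mu$ be the product measure on $\{1,\dots,H\}^d$ in which an item has depth $a$ with probability $\pi(a)=2^{a-1}/(d-1)$. The next lemma says that on a typical background, most items can be moved a long way for the price of a few steps. It is proved in Appendix A.2.

**Lemma 4.4.** *Let $\rho$ be a finite sum of pseudometrics on depth vectors, each with the covering property of Lemma 2.5(a). Suppose $\rho\le\beta$ on neighbours, and let $1\le j\le L$. For all $u$ outside a set of $\mu$-measure at most $2^{-H^2}$, at most $2^{-h_j/2}d$ items $y$ satisfy both*
$$u_y\ge h_j+2\qquad\text{and}\qquad\operatorname{diam}_\rho\{u[y\mapsto a]\mid h_j\le a\le H\}>65\beta .$$

*Proof of Proposition 4.3.*

**The background.** A *context* $\alpha$ assigns depths in $\{0,\dots,H\}$ to at most $L$ items, and $v[\alpha]$ is $v$ overwritten by $\alpha$. There are $2^{O(HL)}$ contexts. For each trace and context, Lemma 4.4 applies to $(v,v')\mapsto\rho(v[\alpha],v'[\alpha])$. Call a trace *regular for $u$* if the conclusion holds at $u$ for every context and every $j$.

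Each trace is irregular for a set of $u$ of measure at most $2^{-H^2/2}$. Any two of the measures $P_v$ are within a factor $e^{\beta(H+1)}$ of each other. Also $E_\mu\sum_y8^{-u_y}\le0.2$. By Fubini's theorem and Markov's inequality, we can fix $u$ such that
$$\sum_y8^{-u_y}\le0.4,\qquad P_v[\text{irregular for }u]\le2^{-H}\ \text{ for all }v .$$
Write $u^y=u[y\mapsto0]$. By Lemma 4.1 and $\eta\le1/2$, the program returns $y$ on $u^y$ with probability at least $0.2$.

Say that $y$ is *$(n,j)$-hidden given* a tuple of items if
$$\rho_n\big(u[\alpha],\,u[y\mapsto a][\alpha]\big)\le65\beta$$
for all $h_j\le a\le H$ and all contexts $\alpha$ whose domain lies in the tuple.

At most $8^{h_j+1}\le8\cdot2^{-h_j}d$ items have $u_y<h_j+2$. A tuple of length at most $L$ carries at most $(H+2)^L$ contexts. So (2) gives:

> $(\ast)$ On a regular trace, given any tuple of length at most $L$, all but $2^{-h_j/3}d$ items are $(N,j)$-hidden.

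**Good items.** Put $\lambda_n(y)=\rho_n(u,u^y)$ and $\tau_0(y)=0$. For $j\ge1$, let $\tau_j(y)$ be the first $n$ with $\lambda_n(y)>h_j/30$, or $\infty$ if there is none. If $\tau_j(y)<\infty$, the *$j$-type* of $y$ is the sequence $(\lfloor\lambda_{\tau_i(y)}(y)\rfloor)_{1\le i\le j}$. There are at most $(\beta H+1)^L=2^{o(h_0)}$ such types.

Every item is *$0$-good*. For $j\ge1$, an item $y$ is *$j$-good* if it is $(j-1)$-good, $\tau_j(y)<\infty$, and the following hold.

- (G1) It is $(\tau_j(y),j)$-hidden given all but a fraction $2^{-h_j/6}$ of the $j$-tuples of items.
- (G2) It has at least $2^{-h_j/12}d$ *$j$-predecessors*. These are the $(j-1)$-good items $y'$ with $\tau_j(y')\le\tau_j(y)$ and the same $j$-type as $y$.

Let $\mathcal E_j(y)$ be the event that $y$ is $(j-1)$-good and $\tau_j(y)<\infty$, but $y$ is not $j$-good. On a regular trace this happens for at most $2^{-h_j/13}d$ items, for two reasons. First, (G1) fails for at most $2^{-h_j/6}d$ items, by $(\ast)$ and Markov's inequality. Second, among the items of one type that fail (G2), one with the largest $\tau_j$ has all of them as predecessors. So each type contributes fewer than $2^{-h_j/12}d$ of them.

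The event $\mathcal E_j(y)\cap\{\tau_j(y)=n\}$ is determined by $\Delta_1,\dots,\Delta_n$, hence by the first $n-1$ samples. On it, $\lambda_{n-1}(y)\le h_j/30$. Lemma 2.6(c), summed over $n$, gives
$$\frac1d\sum_yP_{u^y}[\mathcal E_j(y)]\le e^{h_j/30}\cdot\frac1d\sum_yP_u[\mathcal E_j(y)]\le e^{h_j/30}\big(2^{-h_j/13}+2^{-H}\big).$$
The sum of these bounds over $j\le L$ is $o(1)$. In the same way,
$$\frac1d\sum_yP_{u^y}[\text{the output is }y,\ \tau_L(y)=\infty]\le e^{h_L/30}/d=o(1).$$
But the output on $u^y$ is $y$ with probability at least $0.2$. Hence some regular trace has an $L$-good item. Fix such a trace and such an item $y_{L+1}$. Let $(b_1,\dots,b_L)$ be its $L$-type and put $b_0=0$. Then $b_j\ge h_j/30-1$ for $j\ge1$.

**Choosing $L$ items.** For $i=L,\dots,1$, take an item with the least $\tau_i$ among $y_{i+1},\dots,y_{L+1}$. Choose $y_i$ uniformly among its $i$-predecessors. This is possible because all of $y_{i+1},\dots,y_{L+1}$ are $i$-good. The $i$-type of $y_i$ is $(b_1,\dots,b_i)$, and
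$$\tau_i(y_i)\le\tau_i(y_l)\qquad(i<l).\tag{3}$$

Given $y_{i+1},\dots,y_{L+1}$, the tuple $(y_1,\dots,y_i)$ has density at most $\prod_{1\le l\le i}2^{h_l/12}\le2^{h_i/9}$ with respect to the uniform distribution. So with probability $1-o(1)$ the items $y_1,\dots,y_L$ are distinct and satisfy the following.

- (H1) Each $y_i$ is $(N,i)$-hidden given the other $L-1$ items.
- (H2) For $i<l\le L$, the item $y_l$ is $(\tau_i(y_l),i)$-hidden given $(y_1,\dots,y_i)$.

Indeed, a collision has probability at most $L^22^{h_L/12}/d$. An instance of (H1) fails with probability at most $2^{h_i/9-h_i/3}$, by $(\ast)$. An instance of (H2) fails with probability at most $2^{h_i/9-h_i/6}$, by (G1). Fix such a choice.

By (3), the periods $I_j=(\tau_{j-1}(y_j),\tau_j(y_j)]$ are disjoint. Put $\rho^{(j)}=\sum_{n\in I_j}\Delta_n$. Then
$$\sum_j\rho^{(j)}\le\rho,\qquad \rho^{(j)}(u,u^{y_j})\ge b_j-b_{j-1}-1 .$$

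**Moving the items together.** Let $Z_j=2h_j+4h_j\mathbb Z$. For integers $0\le t\le4h_L$, let $v(t)$ be $u$ with each $y_j$, $j\le L$, placed at depth
$$\min\{h_j,\operatorname{dist}(t,Z_j)\}.$$
Consecutive points of this path are neighbours. For $i<l$, the sets $Z_i$ and $Z_l$ are at distance at least $2h_i$. Therefore
$$\operatorname{dist}(t,Z_i)\le h_i\quad\Longrightarrow\quad y_l\text{ has depth at least }h_i\text{ in }v(t).\tag{4}$$

Fix $j$ and $z\in Z_j\cap[0,4h_L]$. We claim that
$$\rho^{(j)}(v(z),u^{y_j})\le65\beta L,\qquad\rho^{(j)}(v(z+h_j),u)\le65\beta L.\tag{5}$$
Let $t\in\{z,z+h_j\}$. We restore items one at a time to their depths in $u$. Each restoration moves the vector by at most $65\beta$ in $\rho^{(j)}$.

1. By (H1), restore every $y_i$ with $i\ne j$ that is at depth $h_i$. This includes all $i<j$, since $t\in4h_i\mathbb Z$ for those $i$.
2. Let $j=i_0<i_1<\dots<i_q$ be the remaining levels. Each satisfies $\operatorname{dist}(t,Z_{i_p})\le h_{i_p}$. Restore $y_{i_q},\dots,y_{i_1}$ in this order, applying (H2) with $i=i_{p-1}$ and $l=i_p$. The depth of $y_l$ is at least $h_i$ by (4). The period $I_j$ ends by time $\tau_j(y_l)\le\tau_i(y_l)$, by (3).
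3. If $t=z+h_j$, restore $y_j$ as well, by (H1).

This proves (5).

The path contains $h_L/h_j$ disjoint segments $[z,z+h_j]$ with $z\in Z_j$. By (5), each has $\rho^{(j)}$-length at least $b_j-b_{j-1}-1-130\beta L$. The whole path has $\rho$-length at most $4h_L\beta$. Summing over $j$, and then summing by parts, we obtain
$$4\beta\ \ge\ \sum_{j=1}^L\frac{b_j-b_{j-1}-1-130\beta L}{h_j}\ \ge\ \frac34\sum_{j=1}^L\frac{b_j}{h_j}-o(1)\ \ge\ \frac L{40}-o(1).$$
By (2), $\beta=\Omega(\log\ell)$. ∎

## A Appendix

### A.1 Proofs in Section 2.3

*Proof of Lemma 2.5.* (a) For a norm, the usual volume argument gives at most $(1+4R)^k$ sets. For [Cauchy], a ball of radius $r>0$ lies in an interval of length $4\sigma\sinh(r/2)$. Intervals of length $\sigma r/R$ have diameter at most $r/R$, so $1+2Re^{r/2}$ sets suffice.

(b) We use Naor's average John theorem [12], which states the following. For every norm on $\mathbb R^k$, $k\ge2$, and every finitely supported probability measure on $\mathbb R^k$, there is a map $\phi$ into a Hilbert space such that:

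- $\|\phi(a)-\phi(a')\|^2\le C\log k\cdot\|a-a'\|$ for all $a,a'$, where $C$ is an absolute constant;
- $E\|\phi(a)-\phi(a')\|^2\ge E\|a-a'\|$ for independent $a,a'$ drawn from the measure.

For a Hilbert-valued map on a regular graph, the mean squared distance over pairs is at most $\gamma^{-1}$ times that over edges. Together these prove (b) for norms.

The Cauchy price is itself a squared Hilbert distance. Indeed, $\psi(r)=2\operatorname{arsinh}(r/2\sigma)$ is concave on $[0,\infty)$, and
$$\psi(r)=\int_0^\infty\min\{r,t\}\,(-\psi''(t))\,dt,\qquad \min\{|a-a'|,t\}=\tfrac12\big\|\chi_{[a,a+t]}-\chi_{[a',a'+t]}\big\|_{L^2}^2 .$$
So the same spectral inequality applies. ∎

*Proof of Lemma 2.6.* Assertions need not be measurable, so we read "almost every trace" one sample at a time. A *full tree* for a command and an initial memory is a tree of partial traces of bounded height. Its leaves are terminated runs. At every other node, the children form a conull set for the next sampling. By Fubini's theorem, a measurable property of runs of bounded length holds almost surely if and only if it holds at all leaves of some full tree.

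We prove the following by induction on a derivation of $c_1\sim_Bc_2\colon\Psi\Rightarrow\Phi$. There is an $N$ such that, for every $(m_1,m_2)\in\Psi$, the two runs have a common full tree of height at most $N$. Along each branch they call the same operations, the prices sum to at most $B$, and the final memories are related by $\Phi$.

- For [assn] and [skip], take the empty trace.
- For a sampling rule, allow all values of the one sample.
- For [seq], attach to each leaf the tree given by the second premise.
- For [while], attach the trees of successive iterations. The counter increases strictly, so each premise charged in the conclusion is used at most once.
- For [cond], [case], [weak] and [op], use the tree of the relevant premise.
- For [comp], choose an intermediate memory, intersect the two trees, and use the triangle inequality.
- For [frame], the side condition gives measurable sets $A,A'$ with $A\times A'\subseteq\Theta$ that almost surely contain the respective final memories. Intersect the tree of the premise with full trees for these two events.

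The intersections remain full for both runs, because two distributions at finite price have the same null sets.

Now intersect the trees for all adjacent pairs in $V$. Connectedness gives (a), (b) and the equality of null sets. For (c), apply $\mathtt{op}(a)\le e^{\Delta(a,a')}\mathtt{op}(a')$ to the samples $n,n-1,\dots,1$ in turn. ∎

### A.2 Proofs in Section 4.2

*Proof of Lemma 4.4.* Write $\rho=\sum_n\Delta_n$ and $h=h_j$. Throughout, $w\in\{1,\dots,H\}^d$, and $\xi$ is uniform on $\{0,1\}^d$. The *line* of $y$ through $w$ is $\{w[y\mapsto a]\mid h\le a\le H\}$.

**Few items matter locally.** Put $m_n(w)=E\,\Delta_n(w,w+\xi)$, so that $\sum_nm_n(w)\le\beta\le H$. Split the $\Delta_n$-ball of radius $100Hm_n(w)$ around $w$ into $\exp(O(kH^2))$ cells of diameter at most $m_n(w)/H$. Treat the outside of the ball as one more cell.

The cell containing $w+\xi$ has entropy $O(kH^2)$. Since the bits $\xi_y$ are independent, this bounds the sum of their mutual informations with the cell. Call $y$ *influential for $(n,w)$* if the distributions of the cell given $\xi_y=0$ and given $\xi_y=1$ are more than $1/(100H)$ apart in total variation. By Pinsker's inequality, there are $O(kH^4)$ influential items.

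Under either condition on $\xi_y$, the outside cell has probability at most $2/(100H)$. So if $y$ is not influential, the two conditional distributions of $w+\xi$ can be coupled within $\Delta_n$-distance $m_n(w)/H$, except with probability $3/(100H)$.

Let $E_1(w)$ be the set of $y$ with
$$\sum_{n\colon y\text{ influential for }(n,w)}m_n(w)>\beta/H .$$
Then $|E_1(w)|=O(kH^5)$.

**Short lines.** We claim that if $y\notin E_1(w')$ for every $w'$ on the line of $y$ through $w$, then this line has $\rho$-diameter at most $61\beta$.

Write $w^i=w[y\mapsto i]$, and fix $h\le a<b\le H$ and $n$. Let $m_i=m_n(w^i)$, and let $\nu_i$ be the distribution of $(w+\xi)[y\mapsto i]$. Then $\nu_i$ and $\nu_{i+1}$ are the two conditional distributions of $w^i+\xi$. Each has mean $\Delta_n$-distance at most $2m_i$ from $w^i$.

Mark $a$, $b$, and each $i$ between them such that $y$ is influential for $(n,w^i)$. For consecutive marks $p<q$, glue the couplings above into a chain $U_{p+1},\dots,U_q$ with marginals $\nu_{p+1},\dots,\nu_q$. Some coupling fails with probability at most $3/100$. Each of the events $\Delta_n(w^p,U_{p+1})>10m_p$ and $\Delta_n(U_q,w^q)>10m_q$ has probability at most $1/5$. Some outcome avoids all three events, so
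$$\Delta_n(w^p,w^q)\le10(m_p+m_q)+\frac1H\sum_{p<i<q}m_i .$$
Sum this over consecutive marks and over $n$. The two end marks contribute at most $40\beta$. The other marks contribute at most $20H\cdot\beta/H$, by the definition of $E_1$. The last term contributes at most $\beta$. This proves the claim.

**The exceptional set.** Let $A$ be the set of $u$ for which the conclusion of the lemma fails. Suppose that $\mu(A)>2^{-H^2}$.

Let $\varphi(w)$ be the probability that $w+\xi$ is within sup-distance $1$ of $A$, and put $A_i=\{w\mid\varphi(w)\ge4^{-i}\}$. Then $A\subseteq A_0\subseteq A_1\subseteq\cdots$, and every point of every $A_i$ is within sup-distance $2$ of $A$. The measure cannot double $H^2$ times. So there is an $i\le H^3$ with
$$\mu(A_{i+H})\le2\mu(A_i).$$

For $w\in A_{i+H}$, condition $\xi$ on the event that defines $\varphi(w)$. Its entropy is then at least $d-2(i+H)$ bits. Let $E_2(w)$ be the set of $y$ for which the conditional probability of $\xi_y=1$ lies outside $[1/4,3/4]$. By subadditivity of entropy, $|E_2(w)|=O(H^3)$.

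If $w'$ differs from $w$ by $\pm1$ in coordinate $y$ only, then the cubes at $w$ and $w'$ share a facet. For $y\notin E_2(w)$ this gives
$$\varphi(w')\ge\varphi(w)/4.\tag{6}$$

Call $(w,y)$ *blocked* if some $w'$ on the line of $y$ through $w$ has $w'\in A_{i+H}$ and $y\in E_1(w')\cup E_2(w')$. If $w$ has distribution $\mu$, then the distribution of $w[y\mapsto a]$ is at most $\mu/\pi(a)$. Draw $w$ from $\mu$ conditioned on $A_i$, and draw $y$ uniformly. The pair is blocked with probability at most
$$\sum_{a=h}^H\frac{\mu(A_{i+H})}{\mu(A_i)}\cdot\frac{O(kH^5)}{d\,\pi(a)}=O(kH^5)\,2^{-h}\le2^{-h/2},$$
where the last step uses (2). So some $w\in A_i$ has at most $2^{-h/2}d$ blocked items. Choose $u\in A$ within sup-distance $2$ of this $w$.

Let $y$ be unblocked with $u_y\ge h+2$. Then $w_y\ge h$, so $w$ lies on the line of $y$ through $w$. Move along this line from $w$, one step at a time. By (6), after $t\le H$ steps we are in $A_{i+t}$. So the whole line lies in $A_{i+H}$, and therefore $y\notin E_1(w')$ at each of its points. By the claim, its diameter is at most $61\beta$.

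Corresponding points on the lines through $u$ and $w$ are within $\rho$-distance $2\beta$. So the line through $u$ has diameter at most $65\beta$. Thus the conclusion of the lemma holds at $u$, contradicting $u\in A$. ∎
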